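# On the Surprising Cost of Evenly Spaced Gossip in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse gossip has been observed to make independently initialized models mergeable: their plain average performs well without any alignment of neurons. We ask how many exchanges this takes, and show that the answer can change exponentially with their timing. We study $m$ agents that average with one random peer at a time, on losses with two symmetric basins. If consecutive exchanges are separated by a sufficiently large multiple of $\log m$ local steps, each agent needs $\Omega(m)$ exchanges, whatever the data heterogeneity. If the same exchanges are made two at a time, then under a majority condition on the basins the merge succeeds after $\log_{3/2}m\pm O(1)$ exchanges. This is asymptotically within a factor $1.71$ of the best possible schedule. On a one-dimensional phase retrieval loss, we show that our lower bound for even spacing is tight across the transition from logarithmic to linear cost. There, the cost of plain decentralized SGD is logarithmic just below learning rate $1/L$, linear at $1/L$, and at least exponential just above it.

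## 1 Introduction

Averaging independently trained networks usually fails. The loss has symmetries, different runs settle in different copies of a solution, and the average of these copies is not a solution (Entezari et al., 2022; Ainsworth et al., 2023). Zhu et al. (2026) found that very sparse gossip can remove this obstacle. In their experiments, agents start from different initializations, take many local steps, and occasionally average with one random peer. A single global merge at the end then gives a good model.

Their analysis assumes a shared initialization and a small consensus distance. It therefore does not describe how agents in different basins come to choose the same one.

> **Question:** *How many exchanges make independently initialized models mergeable, and does their timing matter?*

For linear averaging, $O(\log m)$ random matchings bring all agents close together. Local training changes this, because it pushes each averaged model back into a basin and erases most of what the exchange achieved.

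> **Main Phenomenon:** *The same sequence of random exchanges can need $\Omega(m)$ rounds when evenly spaced, and only $\log_{3/2}m+O(1)$ rounds when made two at a time.*

**Our Contributions** are as follows.

- **A lower bound for even spacing.** Suppose a phase of local training forgets everything except its basin, up to an error $\delta$. Then $\Omega(\delta^{-1}\log(1+\delta m))$ exchanges per agent are necessary, in any dimension and under any heterogeneity (Theorem 1).
- **A sharp threshold for paired exchanges.** Pairing gives a threshold at $\log_{3/2}m$ with a window of constant width (Theorem 2). No schedule of matchings succeeds before $\log_2m-O(1)$ (Proposition 2).
- **The role of local steps and the learning rate.** For an explicit loss we prove an upper bound matching Theorem 1. We also show that an oscillatory learning rate can make the cost exponential (Theorem 3).

Limitations are discussed in Appendix A, and the proofs are in Appendix B.

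## 2 Related Work

**Temporal Communication Allocation.** Kong et al. (2021) and Zhu et al. (2026) compare early and late communication. For convex local objectives, Ren et al. (2026) show that spreading consensus rounds evenly minimizes their convergence bound. The non-convex theory of Koloskova et al. (2020) requires $\eta H=O(p/L)$, where $H$ is the number of local steps and $p$ is the mixing parameter. This excludes phases long enough to settle into a basin. The feature-learning analysis of Li et al. (2026) assumes a shared initialization.

**Independent Initializations.** Garber et al. (2017) show that one-shot averaging of eigenvectors fails unless their signs are aligned. This corresponds to our setting with no exchanges. Badie-Modiri et al. (2024) and Tian et al. (2024) observe long plateaus in gossip learning and attribute them to the shrinking of weights under averaging. We are not aware of earlier bounds on the number of gossip exchanges needed to resolve a symmetry between basins.

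**Opinion Dynamics.** The contrast between slow voter dynamics (Holley & Liggett, 1975) and fast majority dynamics (Doerr et al., 2011) is classical. Nonlinear voter models can also favor coexistence (Castellano et al., 2009). Our contribution is to derive these behaviors from SGD and parameter averaging, with continuous states, heterogeneous agents and finite training. Our lower bound adapts the ancestral selection graph of Krone & Neuhauser (1997). The use of a central limit theorem to break an initial tie follows Doerr et al. (2011).

## 3 Notations and Preliminaries

### 3.1 Decentralized Learning with a Symmetry

An even number $m$ of agents hold models in a compact convex set $\mathcal X\subset\mathbb R^d$. The global loss $\mathcal L=\frac1m\sum_k\mathcal L_k$ is $L_1$-Lipschitz on $\mathcal X$. The domain and all local losses are invariant under an orthogonal map $J$ with $J^2=I$, such as a sign flip or a swap of two neurons. We write $s\cdot\theta$ for $\theta$ if $s=1$ and for $J\theta$ if $s=-1$, and set
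$$\theta^{o}=\tfrac12(\theta-J\theta),\qquad D=\max_{\theta\in\mathcal X}\|\theta^o\|.$$

The initial models are independent and have $J$-invariant laws. Training uses two operations.

- In a **phase**, each agent $k$ independently moves from $\theta$ to a sample of a Markov kernel $K_k(\theta,\cdot)$, for example by $H$ steps of SGD. The kernel is equivariant: $K_k(J\theta,JA)=K_k(\theta,A)$.
- In an **exchange**, a fresh uniformly random perfect matching is drawn, and each pair averages its models.

We compare two schedules with $T$ exchanges.

- **Even:** one phase, followed by $T$ repetitions of (exchange, phase).
- **Paired:** one phase, followed by $T/2$ repetitions of (exchange, exchange, phase).

Both end with a single global merge, which outputs the average $\bar\theta_T$ of all models.

### 3.2 Mergeability

Let $\mathcal L_{\rm sym}=\min\{\mathcal L(\theta):\theta\in\mathcal X,\ J\theta=\theta\}$. This is the best loss of a model that has not broken the symmetry, such as one whose two neurons coincide. Since $\theta-\theta^o$ is fixed by $J$,
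$$\mathcal L(\theta)\ge \mathcal L_{\rm sym}-L_1\|\theta^o\|.\tag{1}$$

**Definition 1 (Merging Budget).** For a target $\ell<\mathcal L_{\rm sym}$, the merging budget of a schedule is
$$T^\star=\inf\{T:\mathbb E\,\mathcal L(\bar\theta_T)\le\ell\}.$$

Put $\gamma=\big((\mathcal L_{\rm sym}-\ell)/(L_1D)\big)^2$. By (1), reaching the target requires $\mathbb E\|\bar\theta_T^o\|^2\ge\gamma D^2$.

## 4 Motivating Observations

### 4.1 One Exchange Does Not Favor the Majority

Consider the one-dimensional phase retrieval loss
$$\mathcal L(\theta)=\tfrac12\mathbb E(|\theta|-y)^2,\qquad y\sim{\rm Unif}[0.9,1.1],\qquad J=-1.\tag{2}$$
An SGD step with learning rate $1$ keeps the sign of $\theta$ and replaces its magnitude by a fresh label. When two agents of opposite signs average, each sign wins with probability $1/2$. The mean sign is therefore a martingale with steps of order $m^{-1/2}$, and it takes order $m$ rounds to approach $\pm1$.

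One might hope that heterogeneous data or a cleverer optimizer would break these ties more usefully. However, symmetry makes the expected new sign an odd function of the two old signs. Every odd $f:\{\pm1\}^2\to[-1,1]$ has the form
$$f(s,s')=\alpha s+\beta s',\qquad |\alpha|+|\beta|=\max\{|f(1,1)|,|f(1,-1)|\}\le1.\tag{3}$$
In distribution, the new sign is a signed copy of one randomly chosen parent, or a fresh coin.

### 4.2 Two Consecutive Exchanges Do

After two exchanges, each model is an average of four. A split of three to one is won by the majority, and the ties cancel. A mean sign $u$ then becomes approximately
$$h(u)=\tfrac12(3u-u^3).\tag{4}$$
The initial imbalance of order $m^{-1/2}$ grows by a factor $3/2$ every two exchanges. This suggests a threshold at $\log_{3/2}m$.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1 (Two basins, memory $\delta$).** For each $k$ there are a probability measure $\pi_k$ on $\mathcal X$ and a measurable $\psi_k:\mathcal X\to[-1,1]$, with $\psi_k(J\theta)=-\psi_k(\theta)$, such that for all $\theta$,
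$$K_k(\theta,\cdot)\ \ge\ (1-\delta)\Big[\tfrac{1+\psi_k(\theta)}2\,\pi_k+\tfrac{1-\psi_k(\theta)}2\,J\pi_k\Big].$$

With probability $1-\delta$, a phase thus outputs $s\cdot Y$, where $Y\sim\pi_k$ and only the sign $s$ depends on the starting point. No relation between different agents is assumed. The second assumption is needed only for the paired schedule.

**Assumption 2 (Three outweigh one).** For all $k$, all $s=\pm1$ and all $y_1,\dots,y_4\in\bigcup_l\operatorname{supp}\pi_l$,
$$\psi_k\big(\tfrac14(y_1+y_2+y_3+s\cdot y_4)\big)=1.$$

> **Proposition 1 (Smooth Losses).** Let the local losses come from a fixed finite list of $J$-invariant $C^2$ functions. Suppose each map $F_k={\rm id}-\eta\nabla\mathcal L_k$
> - sends $\mathcal X$ into its interior;
> - has a fixed point $\theta_k^\star\ne J\theta_k^\star$ with $\|I-\eta\nabla^2\mathcal L_k(\theta_k^\star)\|<1$;
> - has iterates converging to $\theta^\star_k$ or $J\theta_k^\star$ from a dense subset of $\mathcal X$.
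>
> Let a phase consist of $H$ steps $\theta\mapsto F_k(\theta)+\xi$, with $\xi$ uniform on a centered ball of sufficiently small fixed radius. Then, for large $H$, Assumption 1 holds with $\delta\le Ce^{-cH}$, where $c,C>0$ do not depend on $m$.
>
> Assumption 2 also holds if the iterates of each $F_k$ converge to $\theta_k^\star$ from all points $\frac14(\theta_a^\star+\theta_b^\star+\theta_c^\star+s\cdot\theta_e^\star)$.

**Remark 1.** An example is rank-one factorization, $\mathcal L_k=\frac14\|\theta\theta^\top-A_k\|_F^2$, where $A_k\succeq0$ has a simple positive top eigenvalue, $\mathcal X$ is a large ball and $\eta$ is small. The two basins are the two sides of the hyperplane $\langle\theta,\theta_k^\star\rangle=0$. The last condition holds if, for each $k$, the numbers $\langle\theta_l^\star,\theta_k^\star\rangle$ are positive and differ by a factor less than three.

### 5.2 Budget Analysis

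> **Theorem 1 (Even Spacing).** Under Assumption 1, the even schedule satisfies
> $$\mathbb E\|\bar\theta_T^o\|^2\le\frac{D^2}m\sum_{j=0}^T(1+4\delta)^{2j}.$$
> Consequently,
> $$T^\star+1\ge\frac{\log(1+8\gamma\delta m)}{8\delta},$$
> where the right side means $\gamma m$ if $\delta=0$. In particular, $T^\star=\Omega(m)$ when $\delta\le1/m$.

The proof allows the kernels to change between phases. It also allows arbitrary convex averaging weights chosen independently of the models and matchings, so pairs may skip exchanges at random.

For the paired schedule, let $\theta^\dagger=\frac1m\sum_k\mathbb E_{Y\sim\pi_k}Y$. This is the expected merged model when all agents choose the same basin. The *type* of agent $k$ is the pair $(\pi_k,\psi_k)$.

> **Theorem 2 (Paired Exchanges).** Suppose Assumptions 1 and 2 hold with $\delta\le m^{-2}$, and each type is shared by at least $wm$ agents, for a fixed $w>0$. For every $\varepsilon>0$ there is $C=C(\varepsilon,w,\mathcal X)$ such that, for all large $m$ and all even $T\le\sqrt m$, the paired schedule satisfies
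> $$T\le\log_{3/2}m-C\ \Longrightarrow\ \mathbb E\|\bar\theta_T^o\|\le\varepsilon,$$
> $$T\ge\log_{3/2}m+C\ \Longrightarrow\ \mathbb E\operatorname{dist}\big(\bar\theta_T,\{\theta^\dagger,J\theta^\dagger\}\big)\le\varepsilon.$$
> Hence $T^\star=\log_{3/2}m+O(1)$ for targets between $\mathcal L(\theta^\dagger)$ and $\mathcal L_{\rm sym}$ that are bounded away from both.

> **Proposition 2 (Any Schedule).** Interleave any $T$ matchings, chosen independently of the initial models and samples, with arbitrary equivariant phases. Then $\mathbb E\|\bar\theta_T^o\|^2\le D^22^T/m$, and so $T^\star\ge\log_2(\gamma m)$.

**Table 1.** Merging budgets under the hypotheses of Theorem 2.

| Schedule | Even | Paired | Any |
|---|---|---|---|
| Exchanges per agent | $\Omega(m)$ | $\log_{3/2}m\pm O(1)$ | $\ge\log_2m-O(1)$ |

**Comparison and Technical Novelty.** The two schedules use identical mixing matrices, so spectral properties of those matrices cannot explain the gap. By Proposition 1, the gap appears once $H\ge C\log m$. Our lower bound uses (3) to trace each final model backward along a single line of ancestors, which branches only when a phase fails to forget. Our upper bound allows ties to be broken in any way that depends on the agents' types.

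**Remark 2 (Other topologies).** With IID data, a better topology does not repair even spacing. Suppose all agents have one type, $\delta=0$, and $\psi((y+y')/2)=1$ for $y,y'\in\operatorname{supp}\pi$. Pairs with equal signs keep them. For a pair with opposite signs, $(Y+JY')/2$ has a $J$-invariant law, so its new signs have mean zero. For *any* fixed sequence of matchings, the mean sign is therefore a martingale with increment variance at most $2/m$. This gives $\mathbb E\|\bar\theta_T^o\|^2\le2D^2(T+1)/m$.

### 5.3 The Role of Local Steps and the Learning Rate

We return to the loss (2) on $\mathcal X=[-1.65,1.65]$, with initial laws that have no atom at $0$. Away from the origin, its curvature is $L=1$. A phase consists of $H$ SGD steps with learning rate $\eta$. We set
$$\lambda=(1-\eta)^H.$$

> **Theorem 3 (Three Regimes).** Fix $\eta_0\in(0,1)$ and the target $\ell=\min\mathcal L+\varepsilon$, with $0<\varepsilon\le1/20$. There are $\lambda_0,c,C>0$ such that the following holds for the even schedule, for all large $m$, whenever $\eta\in[\eta_0,3/2]$ and $|\lambda|\le\lambda_0$.
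>
> (i) If $\lambda\ge0$, then
> $$c\,\frac{\log(2+m\lambda)}{\lambda+1/m}\le T^\star\le C\,\frac{\log(2+m\lambda)}{\lambda+1/m}.$$
>
> (ii) If $\lambda<0$, then $T^\star\ge c\exp(cm|\lambda|)$.

This example satisfies Assumption 1 with $\delta=O(|\lambda|)$, so part (i) shows that Theorem 1 is tight in both $m$ and $\delta$. It has three further consequences.

- **Longer phases raise the budget.** If $\lambda=m^{-\alpha}$, the budget is $\Theta(m^\alpha\log m)$ for $0<\alpha<1$ and $\Theta(m)$ for $\alpha\ge1$.
- **There is a transition at $\eta=1/L$.** Take $H=1$ and fix $\eta$ near $1$. The budget is $\Theta(\log m)$ for $\eta<1$, $\Theta(m)$ for $\eta=1$, and at least $e^{\Omega(m)}$ for $\eta>1$.
- **The parity of $H$ matters.** Fix $\eta\in(1,3/2]$ and a large $H$. The budget is logarithmic for even $H$ and at least exponential for odd $H$.

**Remark 3 (Mechanism).** Minority agents meet an opposite sign more often, so they more often start a phase near the origin. If $\lambda>0$, they end the phase with slightly smaller magnitudes and tend to lose their next tie. If $\lambda<0$, they overshoot and tend to win it, which keeps both basins occupied.

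## 6 Implications and Discussions

**Model Merging.** Limited but nonzero communication can align independently initialized models, but the amount needed can be far larger than the mixing time of the network. The main experiments of Zhu et al. (2026) use $32$ agents and about $60$ exchanges per agent, so they are compatible with both a linear and a logarithmic budget. Varying $m$ would distinguish the two.

**Decentralized Learning.** Besides the choice between early and late communication, it matters whether exchanges are adjacent. In our setting, pairing them gives an exponential saving and needs no extra messages, optimizer state or knowledge of the symmetry.

## References

- S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
- A. Badie-Modiri, C. Boldrini, L. Valerio, J. Kertész, M. Karsai. Initialisation and network effects in decentralised federated learning. arXiv:2403.15855, 2024.
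- P. Baldi, Y. Rinott. On normal approximations of distributions in terms of dependency graphs. Annals of Probability, 1989.
- C. Castellano, M. A. Muñoz, R. Pastor-Satorras. Nonlinear $q$-voter model. Physical Review E, 2009.
- B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald, C. Scheideler. Stabilizing consensus with the power of two choices. SPAA, 2011.
- R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.
- D. Garber, O. Shamir, N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. ICML, 2017.
- R. Holley, T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. Annals of Probability, 1975.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
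- L. Kong, T. Lin, A. Koloskova, M. Jaggi, S. Stich. Consensus control for decentralized deep learning. ICML, 2021.
- S. Krone, C. Neuhauser. Ancestral processes with selection. Theoretical Population Biology, 1997.
- G. Li, M. Ding, Y. Tao, S. Fu, Y. Chen, D. Wang. How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375, 2026.
- C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
- S. Ren, N. Michelusi, E. G. Larsson. Budget-constrained multi-consensus decentralized gradient descent. arXiv:2610.08508, 2026.
- Y. Tian et al. Vanishing variance problem in fully decentralized neural-network systems. arXiv:2404.04616, 2024.
- N. Wormald. Models of random regular graphs. Surveys in Combinatorics, 1999.
- T. Zhu, T. Zhang, M. Wang, Z. Zhou, C. Wang. On the surprising effectiveness of a single global merging in decentralized learning. ICLR, 2026. arXiv:2507.06542.

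## A Limitations and Potential Questions

**Q:** *Do the results cover deep networks?*

**A:** No. They cover two basins related by one symmetry. Many interacting symmetries, or connected sets of minimizers, may behave differently. We report no experiments.

**Q:** *Would a shared initialization avoid the lower bound?*

**A:** It can, if it lies well inside a basin. A shared initialization fixed by $J$, such as the origin, is covered by our theorems.

**Q:** *Does Theorem 3 contradict the benefit of $\eta>1/L$ found by Zhu et al. (2026)?*

**A:** No. Their statement concerns $C^4$ losses and a small consensus distance. The loss (2) has a kink, and our agents occupy different basins. We prove the exponential bound only for this example.

## B Theory

We use two standard results.

**Bounded differences** (McDiarmid, 1989; Wormald, 1999). Let $F$ depend on $O(m)$ independent variables and on at most two independent uniform perfect matchings. Suppose that changing one variable, or switching two edges of a matching, changes $F$ by at most $b$. The exposure martingale then gives $\mathbb Ee^{u(F-\mathbb EF)}\le e^{Cu^2b^2m}$ for all real $u$.

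**Normal approximation** (Baldi & Rinott, 1989). Consider a sum of $m$ variables bounded by $1$, with variance at least $m/2$ and a dependency graph of degree at most $\Delta$. After standardization, it is within $C_\Delta m^{-1/4}$ of a standard normal in Kolmogorov distance.

### B.1 Proof of Proposition 1

Since the list of losses is finite, it suffices to treat one agent. Let $P$ be the kernel of one noisy step and let $\rho$ be the noise radius. Choose an open ball $U$ of radius $r$ about $\theta^\star$, disjoint from $JU$, on which $F$ contracts by a factor $\kappa<1$. Take $\rho\le(1-\kappa)r$ small enough that the chain stays in $\mathcal X$. Then $U$ and $JU$ are absorbing.

**Step (A): Entering a Basin.** From any $\theta$, the first step lands with positive probability near a point from which gradient descent converges to $\theta^\star$ or $J\theta^\star$. Sufficiently small later noises keep the chain near that trajectory. Hence $P^n(\theta,U\cup JU)>0$ for some $n$.

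This probability is lower semicontinuous in $\theta$ and nondecreasing in $n$. By compactness, it is bounded below uniformly in $\theta$ for some $n$. The Markov property then gives $P^n(\theta,U\cup JU)\ge1-Ce^{-cn}$ for all $n$.

**Step (B): Forgetting Within a Basin.** From anywhere in $U$, a fixed number of steps brings the chain within $\rho/2$ of $\theta^\star$ with probability bounded below. The next step has a density bounded below on the ball of radius $\rho/2$ about $\theta^\star$. So on $U$ we can write $P^{n_1}=\alpha\nu+(1-\alpha)R$, for some $n_1$, some $\alpha\in(0,1)$, a probability $\nu$ and a kernel $R$. Iterating,
$$P^{n_1j}(\theta,\cdot)\ge\sum_{i<j}\alpha(1-\alpha)^i\nu R^i\qquad(\theta\in U).$$
The right side does not depend on $\theta$. Thus $P^n(\theta,\cdot)\ge(1-Ce^{-cn})\pi^{(n)}$ on $U$, for a probability $\pi^{(n)}$ on $U$.

**Step (C): Combining the Two Halves.** Set $n=\lfloor H/2\rfloor$. Assumption 1 holds with $\delta\le Ce^{-cH}$, with $\pi=\pi^{(H-n)}$, and with
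$$\psi(\theta)=\frac{P^n(\theta,U)-P^n(\theta,JU)}{P^n(\theta,U\cup JU)}.$$

For the last claim, note that basins of attraction are open. For small $r$, all the averages in Assumption 2 therefore lie in a compact subset of the basin of $\theta^\star$. Gradient descent takes this set within $r/2$ of $\theta^\star$ in a bounded number of steps. For small $\rho$, the noisy chain is then in $U$ with certainty, so $\psi=1$ on this set. ∎

### B.2 Proof of Theorem 1

Let $z_{t,k}$ and $x_{t,k}$ be the models of agent $k$ before and after phase $t\in\{0,\dots,T\}$. Let $\sigma_t$ be the matching before phase $t\ge1$. The *parents* of node $(t,k)$ are $(t-1,k)$ and $(t-1,\sigma_tk)$.

**Step (A): A Graphical Construction.** Write $K_k=(1-\delta)K_k^0+\delta Q_k$, where $K_k^0$ is the bracket in Assumption 1. Both kernels are equivariant.

Declare each node *good* with probability $1-\delta$ and *bad* otherwise, and give it a sample $Y_{t,k}\sim\pi_k$, all independently. A bad node draws its model from $Q_k(z_{t,k},\cdot)$. A good node sets $x_{t,k}=s_{t,k}\cdot Y_{t,k}$, where the sign has conditional mean $\psi_k(z_{t,k})$.

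Call a node *simple* if it and both its parents are good. Given the samples $Y$, the value $\psi_k(z_{t,k})$ at a simple node is an odd function of its parents' signs $s,s'$. By (3), it equals $\alpha s+\beta s'$, where $\alpha,\beta$ do not depend on these signs. Using an independent uniform variable, we generate the node's sign as

- $\operatorname{sgn}(\alpha)s$, with probability $|\alpha|$;
- $\operatorname{sgn}(\beta)s'$, with probability $|\beta|$;
- a fresh fair sign otherwise.

This construction has the correct law. Draw an arrow from each simple node to the parent it copies, if there is one. Draw arrows from every other node with $t\ge1$ to both its parents.

**Step (B): Disjoint Ancestries Are Uncorrelated.** Let the *skeleton* consist of the matchings, the averaging weights, the good and bad labels, the samples $Y$, and the uniform variables above. It determines the arrows.

Given the skeleton, the model and sign at each node depend only on the nodes it points to and on its own independent randomness. At level $0$ this randomness includes the initial model. All these rules are equivariant, and the initial laws are invariant. Hence $\mathbb E[x_{T,k}^o\mid\text{skeleton}]=0$.

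Fix $k\ne l$. Let $A_t$ and $A_t'$ be the level-$t$ nodes reachable from $(T,k)$ and $(T,l)$. Say that a *collision* occurs at $t$ if $\sigma_t$ matches a member of $A_t$ with a member of $A_t'$. Without a collision the two ancestries are disjoint, so the two final models are conditionally independent. Therefore
$$\mathbb E\langle x^o_{T,k},x^o_{T,l}\rangle\le D^2\,\mathbb P(\text{collision}).\tag{5}$$

**Step (C): Collisions Are Rare.** Give good nodes weight $1$ and bad nodes weight $2$. Let $W_t,W_t'$ be the total weights of $A_t,A_t'$, and reveal the skeleton backward in time.

The nodes that a good node points to have expected total weight at most
$$(1-\delta)^2+3\cdot2\delta(1-\delta)+4\delta^2\le1+4\delta.$$
For a bad node, the corresponding expectation is $2(1+\delta)\le2(1+4\delta)$.

These bounds use only the labels of the parents. If there is no collision at levels $\ge t$, the two ancestries have disjoint sets of parents, whose labels are independent. Starting from $\mathbb E W_TW_T'=(1+\delta)^2$, induction gives
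$$\mathbb E\big[W_tW_t'\,\mathbf 1\{\text{no collision at levels}>t\}\big]\le(1+4\delta)^{2(T-t+1)}.$$

The matching $\sigma_t$ is independent of everything revealed before it. It causes a first collision with conditional probability at most $W_tW_t'/(m-1)$. Thus
$$\mathbb P(\text{collision})\le\frac1{m-1}\sum_{j=1}^T(1+4\delta)^{2j}.$$
Summing (5) over $k\ne l$, adding the diagonal terms and dividing by $m^2$ proves the first claim. The second follows from $\sum_{j=0}^T(1+4\delta)^{2j}\le(e^{8\delta(T+1)}-1)/(8\delta)$. ∎

### B.3 Proof of Theorem 2

Replacing each $K_k$ by $K_k^0$ changes the law of the run by at most $\delta m(T+1)=o(1)$ in total variation. We may therefore assume $\delta=0$.

After phase $n$, agent $k$ holds $s_{n,k}\cdot Y_{n,k}$, where the $Y_{n,k}\sim\pi_k$ are independent of each other and of the current signs. The signs $s_{0,k}$ are independent and fair. Let $S_n$ be the mean sign, and let $M_n$ be the vector of mean signs within each type. For $T=2n$,
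$$\mathbb E\|\bar\theta_T^o\|\le D\,\mathbb E\|M_n\|_\infty+O(m^{-1/2}),$$
$$\mathbb E\operatorname{dist}(\bar\theta_T,\{\theta^\dagger,J\theta^\dagger\})\le D\,\mathbb E\min_{\pm}\|M_n\mp\mathbf 1\|_\infty+O(m^{-1/2}).\tag{6}$$

**Step (A): The Mean Dynamics.** After matchings $\sigma$ and $\sigma'$, agent $k$ holds the average of the models of $k,\sigma k,\sigma'k,\sigma\sigma'k$. The last three indices are within $O(1/m)$ in total variation of independent uniform indices.

For four distinct parents of given types, the expected new sign is an odd function $f$ of their signs. By Assumption 2, $f=1$ when at least three signs are positive. Hence $f$ is monotone, whatever its values on ties.

If the four signs are independent with a common mean $u$, opposite ties cancel. So the multi-affine extension of $f$ satisfies $f(u,u,u,u)=h(u)$, with $h$ as in (4).

Averaging over types and applying bounded differences gives
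$$M_{n+1}=\Psi(M_n)+e_{n+1},\qquad\mathbb E\|e_{n+1}\|_\infty^2\le C/m.\tag{7}$$
Here $\Psi$ is an odd polynomial map with bounded coefficients. It is coordinatewise monotone on the cube and satisfies $\Psi(u\mathbf 1)=h(u)\mathbf 1$. In particular $\|\Psi(M)\|_\infty\le\frac32\|M\|_\infty$, so
$$\big(\mathbb E\|M_n\|_\infty^2\big)^{1/2}\le C(3/2)^n/\sqrt m.\tag{8}$$
This proves the first implication.

**Step (B): All Types Acquire the Same Bias.** Fix $n_0$ and let $m\to\infty$. The expected number of agents whose ancestry to depth $n_0$ is not a tree is $O(1)$.

Condition on the matchings, and consider an agent whose ancestry is a tree. If the initial signs were independent with mean $u$, its sign would have mean $h^{\circ n_0}(u)$. Differentiating at $u=0$ gives
$$\sum_j\mathbb E[s_{n_0,k}s_{0,j}]=(3/2)^{n_0}.$$
For any other agent this sum is bounded by $4^{n_0}$ in absolute value. Since $\operatorname{Var}S_0=1/m$, Cauchy–Schwarz shows that, with probability $1-o(1)$ over the matchings,
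$$\operatorname{Var}(S_{n_0}\mid\text{matchings})\ge(1-o(1))(3/2)^{2n_0}/m.$$

Given the matchings, the signs $s_{n_0,k}$ have a dependency graph of bounded degree. The normal approximation therefore yields, for fixed $\epsilon>0$,
$$\mathbb P\big(|S_{n_0}|\le\epsilon(3/2)^{n_0}/\sqrt m\big)\le\epsilon+o(1).\tag{9}$$

Next let $B=\Psi'(0)$. The four linear coefficients of each $f$ lie in $[0,1]$ and sum to $3/2$, so the last three sum to at least $1/2$. Those three parents all have any prescribed type with probability at least $w^3$. Hence $B$ has row sums $3/2$ and entries at least $w^3/2$.

Write $\operatorname{osc}M=\max_\tau M_\tau-\min_\tau M_\tau$. Subtracting $w^3/2$ from one column of $B$ shows that
$$\operatorname{osc}(BM)\le\vartheta\operatorname{osc}M,\qquad\vartheta=(3-w^3)/2\in[1,3/2).$$
Since $\Psi(M)=BM+O(\|M\|_\infty^2)$, equations (7) and (8) give
$$\mathbb E\operatorname{osc}M_{n_0}\le C(n_0+1)\vartheta^{n_0}/\sqrt m+O_{n_0}(1/m).\tag{10}$$

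Put $\Lambda=\frac\epsilon2(3/2)^{n_0}$ and choose $n_0$ large. By (9), (10) and Markov's inequality, with probability at least $1-2\epsilon-o(1)$ all coordinates of $M_{n_0}$ have the same sign and magnitude at least $\Lambda/\sqrt m$. We can make $\Lambda$ as large as we wish. By symmetry, we treat the positive case.

**Step (C): Amplification.** By (7) and Chebyshev's inequality, outside an event of probability $C/\Lambda^2+o(1)$,
$$\|e_{n_0+j+1}\|_\infty\le\epsilon_j:=\min\Big\{\frac{1.2^j\Lambda}{100\sqrt m},\ m^{-1/5}\Big\}\qquad(0\le j\le\sqrt m).$$
Let $u_j$ be the smallest coordinate of $M_{n_0+j}$. Monotonicity gives $u_{j+1}\ge h(u_j)-\epsilon_j$.

Until $u_j$ first exceeds $1/2$, induction gives $u_j\ge1.3^j\Lambda/\sqrt m$ and
$$u_{j+1}\ge u_j\Big(\frac32-\frac{u_j^2}2-\frac{(12/13)^j}{100}\Big)\ge1.3\,u_j.$$
Because of this geometric growth, the sum of $u_j^2$ over these steps is bounded by a constant. The same display then gives $u_j\ge c(3/2)^j\Lambda/\sqrt m$. Thus $u_j>1/2$ for some $j\le\log_{3/2}\sqrt m+O(1)$.

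From then on we use $u_{j+1}\ge h(u_j)-m^{-1/5}$. The map $h$ is increasing, and $h(u)>u$ on $[1/2,1)$. For large $m$, the sequence therefore exceeds $1-\epsilon$ after $O_\epsilon(1)$ further steps and stays above it. Taking $\epsilon$ small and applying (6) proves the second implication. ∎

### B.4 Proof of Proposition 2

Condition on the matchings. Let $\omega_j$ collect the initial model and all local randomness of agent $j$. Let $X_k$ be the odd part of the final model of agent $k$. By symmetry, $\mathbb EX_k=0$. Each matching at most doubles the number of agents whose models depend on a given $\omega_j$.

Take the orthogonal Hoeffding decomposition $X_k=\sum_{A\ne\emptyset}X_{k,A}$ with respect to the independent variables $\omega_j$. For each $A$, at most $2^T$ of the terms $X_{k,A}$ are nonzero. Hence
$$\mathbb E\Big\|\sum_kX_k\Big\|^2=\sum_A\mathbb E\Big\|\sum_kX_{k,A}\Big\|^2\le2^T\sum_k\mathbb E\|X_k\|^2\le2^TmD^2.\qquad∎$$

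### B.5 Proof of Theorem 3

Constants may depend on $\eta_0$, and we take $|\lambda|$ sufficiently small throughout.

**Step (A): The Phase Map.** An SGD step sends $|\theta|$ to $(1-\eta)|\theta|+\eta y$. For $\eta\le1$ this is a convex combination. For $1<\eta\le3/2$ it lies between $0.9\eta-1.65(\eta-1)>0$ and $1.65$. So the step preserves both the sign and $\mathcal X$, and a phase acts by
$$z\mapsto\operatorname{sgn}(z)\,(\lambda|z|+N),\qquad N=\sum_{j<H}\eta(1-\eta)^jy_j.$$
Here $\mathbb EN=1-\lambda$ and $|N-\mathbb EN|\le0.3$. Since $N$ has a density, the origin is almost surely never visited.

The variable $N$ has an independent summand that is uniform on an interval of length $0.2\eta$. The shifts $\lambda|z|$ range over an interval of length $1.65|\lambda|$. Taking the common part of the shifted uniform laws verifies Assumption 1 with $\psi=\operatorname{sgn}$ and $\delta=9|\lambda|/\eta_0$. Since $\mathcal L(\theta)-\min\mathcal L=\frac12(|\theta|-1)^2$, Theorem 1 gives the lower bound in (i).

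Let $z_t$ be the vector of models before phase $t$, with empirical law $\mu_t$ and mean sign $S_t$. Let $\mathcal F_t$ be the history up to $z_t$. The phase map gives
$$\mathbb E(\bar\theta_t-S_t)^2\le C(\lambda^2+1/m).\tag{11}$$
Write $S_{t+1}=S_t+b_t+\xi_{t+1}$, where $b_t=\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]$. Steps (B)–(D) prove the following lemma.

> **Lemma B.1.** There are a deterministic $\kappa\in[c,C]$ and a nonnegative adapted process $Z_t$, with sub-Gaussian norm at most $C/\sqrt m$ uniformly in $t$, such that
> $$b_t=\kappa\lambda S_t(1-S_t^2)+O(\lambda^2|S_t|+|\lambda|Z_t).\tag{12}$$
> Given $\mathcal F_t$, the variable $\xi_{t+1}$ is sub-Gaussian with variance proxy $C/m$, and
> $$\mathbb E[\xi_{t+1}^2\mid\mathcal F_t]=\frac{1-S_t^2}{m-1}+O(\lambda^2/m).\tag{13}$$

**Step (B): One Round.** Let $N'$ be an independent copy of $N$, and let $g$ be the density of $N-N'$. It is a mixture of translates of the triangular density of $\eta(y-y')$, so it is bounded and Lipschitz. Also, $g(0)$ is the squared $L^2$ norm of the density of $N$, so $g(0)\ge1/0.6$.

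Only pairs with opposite signs change $S_t$. A positive agent of magnitude $u$ and a negative agent of magnitude $v$ contribute $2/m$ times a sign with mean $G(\lambda(u-v))$, where $G(x)=2\int_0^xg$.

Given the matching, these signs are independent and have means $O(|\lambda|)$. The expected number of such pairs is $m^2(1-S_t^2)/(4(m-1))$. By bounded differences, the mean increment given the matching has variance $O(\lambda^2/m)$. The law of total variance proves (13). Bounded differences also gives the sub-Gaussian bound on $\xi_{t+1}$.

To control the drift, we measure the asymmetry of a law $\mu$ by
$$\mathcal A(\mu)=\sup\Big\{\Big|\int\varphi\,d\mu\Big|:\varphi\text{ odd and 1-Lipschitz}\Big\},$$
and set $\Gamma_t=|S_t|+\mathcal A(\mu_t)$. For any Lipschitz $f$, subtracting $f(0)$ shows that
$$\Big|\int\operatorname{sgn}(z)f(|z|)\,d\mu_t\Big|\le|f(0)||S_t|+\operatorname{Lip}(f)\,\mathcal A(\mu_t).\tag{14}$$

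Let $\mu_\pm$ be the empirical measures of the magnitudes of the positive and negative agents, with masses $(1\pm S_t)/2$. Then
$$b_t=\frac{2m}{m-1}\iint G(\lambda(u-v))\,\mu_+(du)\mu_-(dv).$$
Write $G(x)=2g(0)x+R(x)$, where $R$ is odd and $|R'(x)|\le C|x|$. The function $f(u)=\int R(\lambda(u-v))\mu_-(dv)$ has size and Lipschitz constant $O(\lambda^2)$. Since $R$ is odd, $\int f\,d\mu_-=0$. Hence $\int f\,d\mu_+=\int f\,d(\mu_+-\mu_-)$, which is $O(\lambda^2\Gamma_t)$ by (14). Evaluating the linear part gives
$$b_t=\frac{2m\,g(0)}{m-1}\,\lambda\Big(\int z\,d\mu_t-S_t\int|z|\,d\mu_t\Big)+O(\lambda^2\Gamma_t).\tag{15}$$
In particular, $|b_t|\le C|\lambda|\Gamma_t$.

**Step (C): The Mean Sign Controls the Asymmetry.** Let $\nu_t$ be the law of $(x+x')/2$ for independent $x,x'\sim\mu_tK$. Let $\zeta_{t+1}$ be the Wasserstein-1 distance between $\mu_{t+1}$ and $\nu_t$, which is the $L^1$ distance between their distribution functions.

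Given $\mathcal F_t$, the difference of these distribution functions at any point has mean $O(1/m)$ and variance $O(1/m)$. Thus $\mathbb E[\zeta_{t+1}\mid\mathcal F_t]\le C/\sqrt m$. By bounded differences, $\zeta_{t+1}$ has sub-Gaussian norm at most $C/\sqrt m$. The same argument applies to $\Gamma_0$, since the initial models are independent and symmetric. The process
$$Z_0=\Gamma_0,\qquad Z_{t+1}=\tfrac12Z_t+\zeta_{t+1}+|\xi_{t+1}|$$
therefore has the norm claimed in the lemma.

Applying (14) to $f(u)=\mathbb E\varphi(\lambda u+N)$ gives $\mathcal A(\mu_tK)\le C|S_t|+|\lambda|\Gamma_t$. For odd 1-Lipschitz $\varphi$, flipping the sign of either $x$ or $x'$ changes $\mathbb E\varphi((x+x')/2)$ by at most $\mathcal A(\mu_tK)$, whatever the law of the other variable. Flipping both negates it. Hence $\mathcal A(\nu_t)\le\mathcal A(\mu_tK)$.

We also have
$$|S_t|\le|S_{t+1}|+C|\lambda|\Gamma_t+|\xi_{t+1}|.\tag{16}$$
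Together these bounds give, for some $C_1\ge1$,
$$\Gamma_{t+1}\le C_1\big(|S_{t+1}|+Z_{t+1}+|\lambda|\Gamma_t\big).\tag{17}$$

We claim that for all $t$,
$$\Gamma_t\le2C_1(|S_t|+Z_t),\qquad\Gamma_t\le8C_1(|S_{t+1}|+Z_{t+1}).\tag{18}$$
The first inequality holds at $t=0$. If it holds at $t$, substitute (16), absorb the term in $|\lambda|\Gamma_t$, and use $Z_t+|\xi_{t+1}|\le2Z_{t+1}$. This gives the second inequality at $t$. Then (17) gives the first at $t+1$, provided $8C_1|\lambda|\le1$.

**Step (D): Identifying the Drift.** By the definition of $\nu_t$,
$$\int z\,d\mu_{t+1}=\lambda\int z\,d\mu_t+(1-\lambda)S_t+O(\zeta_{t+1})=S_{t+1}+O(|\lambda|\Gamma_t+Z_{t+1}).$$

Let $\beta=\mathbb E\min(N,N')\in[1/2,3/2]$. The variables $x,x'$ have opposite signs with probability $(1-S_t^2)/2$, and $|N-N'|=N+N'-2\min(N,N')$. Therefore
$$\int|z|\,d\mu_{t+1}=1-\tfrac\beta2(1-S_{t+1}^2)+O(|\lambda|+Z_{t+1}).$$

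Substituting both displays into (15) and using (18) proves (12) for $t\ge1$, with $\kappa=\beta g(0)m/(m-1)$. At $t=0$, both $b_0$ and the main term are $O(|\lambda|Z_0)$. This proves Lemma B.1.

**Step (E): The Upper Bound for $\lambda\ge0$.** For a constant $\Lambda\ge8$ to be chosen, set
$$r=\lambda+\frac1m,\qquad a^2=\frac{\Lambda}{mr},\qquad V(s)=\log(s^2+a^2).$$
Then $|V'|\le1/a$, $|V''|\le2/a^2$ and $|V'''|\le C/a^3$.

Using (12), split $b_t=b'+b''$ with $b'=\kappa\lambda S_t(1-S_t^2)+O(\lambda^2|S_t|)$ and $|b''|\le C\lambda Z_t$. Write $S=S_t$ and $\tilde S=S+b'$. The inequality $\log(1+u)\ge u-u^2$, valid for small $|u|$, gives
$$V(\tilde S)-V(S)\ge2\kappa\lambda(1-S^2)\frac{S^2}{S^2+a^2}-C\lambda^2.$$
Remove $b''$ using the bound on $V'$, expand in $\xi_{t+1}$ about $\tilde S$, and apply (13). This yields
$$\mathbb E[V(S_{t+1})\mid\mathcal F_t]-V(S)\ge(1-S^2)\Big[\frac{2\kappa\lambda S^2}{S^2+a^2}+\frac{V''(\tilde S)}{2(m-1)}\Big]-Cr^{3/2}-\frac{C\lambda Z_t}a.$$

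The bracket is at least $cr$ in both of the following cases.

- If $S^2\le a^2/4$, then $\tilde S^2\le a^2/2$ and $V''(\tilde S)\ge4/(9a^2)$. The bracket is at least $2r/(9\Lambda)$.
- If $S^2>a^2/4$, then $a^2<4$, so $mr>2$ and $\lambda\ge r/2$. The bracket is at least $\kappa r/5-2r/\Lambda$, which is at least $\kappa r/10$ for a large fixed $\Lambda$.

Moreover, $\lambda\,\mathbb EZ_t/a\le Cr^{3/2}$, and $V$ varies by at most $\log(2+m\lambda)$ on $[-1,1]$. Taking expectations and summing over $t<n$ gives
$$\frac1n\sum_{t<n}\mathbb E(1-S_t^2)\le\frac{C\log(2+m\lambda)}{nr}+C\sqrt r.$$

By (11), the expected excess loss of $\bar\theta_t$ is at most $C\big(\mathbb E(1-S_t^2)+r\big)$. Take $\lambda_0$ small, $m$ large, and $n$ a large multiple of $\log(2+m\lambda)/r$. Then some $t<n$ reaches the target, which completes (i).

**Step (F): The Lower Bound for $\lambda<0$.** By (12), there are constants $z_*,c_1>0$ such that $b_t\le-c_1|\lambda|$ whenever $S_t\in[1/8,1/2]$ and $Z_t\le z_*$. Let $\tau$ be the first time at which $|S_t|\ge1/2$ or $Z_t>z_*$.

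Choose $u=c_2m|\lambda|$, with $c_2>0$ small enough that $\mathbb E[e^{u\xi_{t+1}}\mid\mathcal F_t]\le e^{c_1u|\lambda|}$. On $\{t<\tau\}$,
$$\mathbb E[e^{uS_{t+1}}\mid\mathcal F_t]\le e^{uS_t}+e^{u/4}.$$
Indeed, the first term bounds the left side when $S_t\ge1/8$. The second bounds it when $S_t<1/8$, because $|b_t|\le C|\lambda|$.

Since $\mathbb Ee^{uS_0}\le e^{u^2/(2m)}\le e^{u/4}$, it follows that $\mathbb Ee^{uS_{T\wedge\tau}}\le(T+1)e^{u/4}$. The same holds for $-S$. Markov's inequality and the tail bound on $Z_t$ give
$$\mathbb P(\tau\le T)\le2(T+1)\big(e^{-u/4}+e^{-cm}\big)\le4(T+1)e^{-c'm|\lambda|}.$$

If the right side is at most $1/10$, then $\mathbb E\frac12(1-|S_T|)^2\ge9/80$. By (11), the expected excess loss of $\bar\theta_T$ then exceeds $1/20$. Hence $T^\star+1\ge\frac1{40}e^{c'm|\lambda|}$. Theorem 1 gives $T^\star\ge1$ for large $m$, and (ii) follows. ∎
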